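\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newcommand{\Pb}{\mathbf{P}}
\newcommand{\Eb}{\mathbf{E}}
\newcommand{\Ib}{\mathbb{I}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\bs}{\bar{s}}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}

\title{Optimal Sampling Rates for Hierarchical Clustering\\ from Passive Comparisons}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how many randomly sampled quadruplet comparisons are needed to exactly recover a planted hierarchy of depth $L$ on $N$ objects. Ghoshdastidar, Perrot and von Luxburg proved that $O(N^{7/2}\ln N)$ comparisons suffice when the depth and the signal-to-noise ratio are constant, and asked for better rates. We show that the optimal rate at constant signal-to-noise ratio is $\Theta(4^LN\ln N)$ at every depth, down to clusters of logarithmic size. For clusters of size $\omega(\ln N)$, we also find the exact leading constant. More generally, we give a recovery condition that is necessary and sufficient up to absolute constants, for all noise levels and all cluster sizes of at least $\ln N$. The upper bounds are attained in polynomial time. One consequence is that, in deep hierarchies, increasing the noise can reduce the required number of comparisons by a factor of almost $N$.
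\end{abstract}

\section{Introduction}

Hierarchical clustering arranges objects in a tree according to their similarities. When the data come from human judgements, the similarities are often unavailable, and one only sees answers to questions such as ``is $i$ closer to $j$ than $k$ is to $l$?'' These quadruplet comparisons are called active if the learner selects them, and passive if they are sampled beforehand.

\citet{GPL} analysed this problem in a planted model with $N$ objects, $L$ levels, pure clusters of size $N_0=N/2^L$, and Gaussian noise on the hidden similarities. For constant depth and signal-to-noise ratio, their kernel version of average linkage recovers the hierarchy from $O(N\ln N)$ active or $O(N^{7/2}\ln N)$ passive comparisons. A second method needs $O(N^3\ln N)$ passive comparisons if it is handed pure clusters of linear size. They left the improvement of the passive rates as an open question.

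The closest later result is due to \citet{PEG}, who recover $k$ flat clusters of similar sizes from $O(k^2N\ln^2N)$ passive comparisons when $k=O(\sqrt{N/\ln N})$. Their model has only two similarity distributions, so it contains the planted hierarchy only for $L=1$. For arbitrary trees, exact recovery takes $\Omega(N^3)$ passive triplets \citep{EK}. Approximate recovery is cheaper: $O(N^2\ln N)$ triplets give nearly optimal revenue \citep{MPG}, and $\Theta(N)$ quartets give a tree that is close in quartet distance \citep{ACLM}. A separate literature recovers hierarchies from an observed matrix or graph with independent entries \citep{BXKS,Li,DKGT}.

\paragraph{Motivation.}
These results do not determine the passive sample complexity of the planted hierarchy, and they say little about the role of its depth. At constant signal-to-noise ratio, the guarantees of \citet{GPL} apply only when $L=O(\sqrt{\ln N})$. Deep hierarchies raise two difficulties. First, a pair of nearby objects beats almost every opponent, so most of its comparisons say nothing about the bottom of the tree. Second, one may need far more than $N^2$ comparisons. Each hidden similarity is then used many times, and the observations are strongly dependent.

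\paragraph{Contribution 1: The optimal rate at every depth and noise level.}
We propose a divisive algorithm that only records which pairs lose a comparison. It needs no knowledge of the model parameters. We prove a non-asymptotic recovery condition for it (Theorem~\ref{th:upper}) and a matching lower bound for all methods (Theorem~\ref{th:lower}). At constant signal-to-noise ratio the resulting rate is $\Theta(4^LN\ln N)$, and clusters of size $C\ln N$ are allowed.

\paragraph{Contribution 2: A sharp threshold.}
For any fixed signal-to-noise ratio and any depth with $N_0/\ln N\to\infty$, we show that exact recovery has a sharp threshold at
\[
\frac{4^L\,N\ln(NN_0)}{16\,H_L}
\]
comparisons, where $H_L$ is an explicit weighted sum of squared Hellinger distances (Theorem~\ref{th:sharp}). A refinement of the first algorithm attains this threshold in polynomial time.

\section{Background}

This section recalls the bisection routine used by our algorithms, the planted model, and the sampling scheme.

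\subsection{Semidefinite bisection of a known graph}\label{sec:sdp}

Let $A$ be the adjacency matrix of a graph on an even number $m$ of vertices. To find a bisection that cuts many edges, solve
\begin{equation}\label{eq:sdp}
\min_X\ \langle A,X\rangle\qquad\text{subject to}\qquad X\succeq0,\quad X_{ii}=1\text{ for all }i,\quad X\one=0 .
\end{equation}
Then separate the $m/2$ largest coordinates of a leading eigenvector of the solution from the others. Relaxations of this kind go back to \citet{Bop} and \citet{FK}, and \citet{GV} used them for approximate recovery in sparse graphs. As usual, we treat the program and the eigenvector as computed exactly.

\subsection{Planted hierarchical model}

We use the model of \citet{GPL}, which builds on \citet{BXKS}. Let $N=2^LN_0$ with $L\ge1$ and $N_0\ge2$. The hierarchy $\cH$ is obtained by halving the set of objects $L$ times. Its nodes at level $\ell$ have size $N2^{-\ell}$, and those at level $L$ are the pure clusters $\cG_1,\dots,\cG_{2^L}$. The level $\ell_e$ of a pair $e=\{i,j\}$ is the level of the smallest node containing $i$ and $j$. Among the $n=\binom N2$ pairs, the number at level $t$ is
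\[
n_t=N^22^{-t-2}\quad(t<L),\qquad\qquad n_L=N(N_0-1)/2 .
\]
The similarities $w_e\sim\mathcal N(\mu-(L-\ell_e)\delta,\sigma^2)$ are independent. Comparisons are unchanged by an increasing affine map, so we may write
\[
w_e=s\ell_e+Z_e,\qquad s=\delta/\sigma,
\]
with independent standard normal $Z_e$. We set $\bs=\min\{s,1\}$. Throughout, $Z$ is standard normal with density $\varphi$ and distribution function $\Phi$.

A dendrogram \emph{exactly recovers} $\cH$ if its first $L$ levels coincide with $\cH$. Our upper bounds hold for every $\cH$. In the lower bounds, $\cH$ is uniformly random and the estimator knows all the parameters.

\subsection{The comparison-based framework}

Any two distinct pairs $e,f$ are compared independently with probability $p\in(0,1]$. We then call them \emph{opponents}, and we observe which of them \emph{wins}, that is, has the larger similarity. The expected number of comparisons is $M=p\binom n2\sim pN^4/8$.

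\section{Hierarchical clustering from passive comparisons}

We first present an algorithm and its guarantee, then show that the guarantee is optimal up to constants, and finally identify the constant. All proofs are in the appendix. The first two results are expressed through
\begin{equation}\label{eq:psi}
\Lambda(x)=p\sum_{t=0}^Ln_t\,\Phi(st-x),\qquad
\Psi_\ell=\Eb\Big[(1+Z^2)\min\{1,\Lambda(s\ell+Z)\}\Big],\qquad \Psi=\Psi_{L-1}.
\end{equation}
Here $\Lambda(x)$ is the expected number of comparisons that an additional pair of similarity $x$ would lose. Roughly, $\bs^2\Psi$ is the information available for deciding whether a given pair has level $L$ or $L-1$.

\subsection{Loss graph bisection (LGB)}

The additive similarity of \citet{PEG} is the number of wins of a pair minus its number of losses. Deep in the tree, most of its variance comes from wins against distant pairs. We therefore discard the wins. Near the root, almost every pair may lose some comparison, and so we also thin the comparisons at a rate adapted to each node. Given $\gamma\in(0,\frac12]$, LGB proceeds as follows.

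\begin{enumerate}
\item Independently make each pair a \emph{probe} with probability $\gamma$, a \emph{reference} with probability $\gamma$, and \emph{held out} otherwise. Give each comparison an independent uniform mark in $[0,1]$.
\item For each rate $r=2^{-j}$, $0\le j\le\lceil\log_2(32n)\rceil$, form the \emph{loss graph} $A^r$ on the objects. Its edges are the probes that lose to a reference in some comparison with mark at most $r$.
\item To split a set $V$ of even size $m$, take the largest $r$ for which the induced graph satisfies $\one^\top A^r_V\one\le\gamma m^2/16$, or the smallest rate if there is none. Bisect $A^r_V$ as in Section~\ref{sec:sdp}.
\item Start from the set of all objects and recurse. Sets of odd size are split arbitrarily.
\end{enumerate}

\begin{theorem}[Exact recovery by LGB]\label{th:upper}
There is an absolute constant $C$ such that, for all $\eta\in(0,1)$, LGB with $\gamma=\frac12$ exactly recovers the hierarchy with probability at least $1-\eta$ whenever
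\begin{equation}\label{eq:cond}
N_0\,\bs^2\,\Psi\ \ge\ C\ln(N/\eta).
\end{equation}
In particular, it is enough that
\begin{equation}\label{eq:explicit}
N_0\ge\frac{C\ln(N/\eta)}{\bs^2}\qquad\text{and}\qquad p\ge\frac{4C\ln(N/\eta)}{\bs^2NN_0^2}.
\end{equation}
\end{theorem}

For comparison, Theorem~3 of \citet{GPL} requires $N_0>8\sqrt N/\Delta$ and $p>C2^L\Delta^{-2}\sqrt{\ln(N/\eta)/N}$, where $\Delta=\frac s2e^{-L^2s^2/4}\le\bs$. Up to constants, these hypotheses force $pN_0\bs^2\ge\ln(N/\eta)$. Hence they imply \eqref{eq:explicit}, with a factor of order at least $NN_0$ to spare in $p$.

\subsection{A matching lower bound}

\begin{theorem}[Necessary condition for exact recovery]\label{th:lower}
There are absolute constants $c>0$ and $N_1$ such that, for $N\ge N_1$, every estimator fails with probability at least $\frac12$ in each of the following cases:
\\(i) $N_0s^2\Psi\le c\ln N$;
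\\(ii) $N_0\ge\ln N$ and $N_0\Psi\le c\ln N$.

In particular, if $s\le1$ or $N_0\ge\ln N$, then $N_0\bs^2\Psi>c\ln N$ is necessary for exact recovery.
\end{theorem}

Evaluating $\Psi$ gives explicit rates. We say that the sample complexity is $\Theta(M_0)$ if, for large $N$, LGB succeeds with probability $1-\frac1N$ when $M\ge CM_0$, and every method fails with probability at least $\frac12$ when $M\le cM_0$.

\begin{corollary}[Two regimes]\label{cor}
(i) If $s\ge s_0>0$ and $N_0\ge C\ln N$, the sample complexity is $\Theta(4^LN\ln N)$, with constants depending only on $s_0$.
\\(ii) If $s\le1/L$ and $N_0s^2\ge C\ln N$, it is $\Theta(2^LN\ln N/s^2)$, with absolute constants.
\end{corollary}

The sample complexity is therefore not monotone in the noise. For $N_0$ of order $\ln^4N$, it is $\Theta(N^3/\ln^7N)$ when $s\ge1$, but only $\Theta(N^2/\ln N)$ when $s=1/L$. Noise gives distant pairs a chance to beat close ones, which makes typical comparisons informative. A related benefit of noise is known in one-bit matrix completion \citep{DPBW}.

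\subsection{Loss graph bisection with refinement (LGB--R)}

A pair beats another that lies $d$ levels closer to the root with probability $\theta_d=\Phi(ds/\sqrt2)$. Define
\[
h_d=1-\sqrt{\theta_d\theta_{d-1}}-\sqrt{(1-\theta_d)(1-\theta_{d-1})},\qquad H_L=h_0+\sum_{d=1}^L2^{d-1}h_d .
\]
Thus $h_d$ is the squared Hellinger distance between the outcomes of a level-$L$ pair and a level-$(L-1)$ pair against an opponent of level $L-d$. Since $h_d\le1-\theta_{d-1}$, the sequence $H_L$ increases to a finite limit $H_\infty$.

Our second algorithm follows the two-round scheme used for stochastic block models \citep{ABH,AS}, in which a rough solution is corrected by local likelihood tests. We split the pairs between the rounds, because splitting the comparisons would not make the rounds independent. The algorithm knows $s$ and $L$, and has parameters $\gamma$ and $R$. Let $\ell_0=\max\{L-R,0\}$.

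\begin{enumerate}
\item Run LGB for $L$ levels. This gives leaves $\widehat\cG_a$ and estimated levels $\widehat\ell_e$. Call the nodes at level $\ell_0$ \emph{blocks}. A pair is \emph{eligible} if it is held out and lies inside a block.
\item If an eligible pair $e$ has exactly one eligible opponent $f$, put $d=L-\widehat\ell_f$ and
\[
Y_e=\ln\frac{\theta_d}{\theta_{d-1}}\ \text{ if $e$ wins},\qquad Y_e=\ln\frac{1-\theta_d}{1-\theta_{d-1}}\ \text{ if $e$ loses}.
\]
For all other pairs, put $Y_e=0$.
\item Give object $i$ the score $S(i,a)=\sum_{j\in\widehat\cG_a\setminus\{i\}}Y_{ij}$ at leaf $a$. Within each block, reassign the objects to the leaves, $N_0$ per leaf, so as to maximise the total score. This is a linear assignment problem.
\end{enumerate}

\begin{theorem}[Sharp threshold for exact recovery]\label{th:sharp}
Fix $s>0$ and $\epsilon\in(0,1)$. Let $N\to\infty$, with any depths $L\ge1$ such that $N_0/\ln N\to\infty$, and set
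\[
p^*=\frac{\ln(NN_0)}{2H_L\,NN_0^2}.
\]
(i) There are constants $\gamma,R$, depending only on $s$ and $\epsilon$, such that for $p\ge(1+\epsilon)p^*$, LGB--R applied to the comparisons subsampled to rate $(1+\epsilon)p^*$ exactly recovers the hierarchy with probability tending to $1$.
\\(ii) If $p\le(1-\epsilon)p^*$, the success probability of every estimator tends to $0$.

In particular, the critical number of comparisons is $(1+o(1))\,4^LN\ln(NN_0)/(16H_L)$.
\end{theorem}

The formula has a simple interpretation. An object appears to belong to its sibling cluster with probability about $\exp(-pNN_0^2H_L)$. Because the cluster sizes are fixed, an error needs two such objects that can be exchanged, and there are $NN_0/2$ possible exchanges.

\section{Conclusion}

We determined the passive sample complexity of the planted hierarchical model up to absolute constants whenever $s\le1$ or $N_0\ge\ln N$. For fixed $s$ and $N_0/\ln N\to\infty$, we determined it up to a factor $1+o(1)$. In both cases polynomial-time algorithms are optimal. Two questions remain: the rate for large $s$ when $N_0<\ln N$, and the leading constant when $N_0=\Theta(\ln N)$ or $s$ varies with $N$.

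\appendix
\section{Properties of the model and proofs of the results}

We write $a\asymp b$ when $a/b$ is bounded above and below by positive constants, and $\|\cdot\|$ for the spectral norm. The constants $c,C$ may change from line to line. Besides standard scalar inequalities, we use three published facts.
\begin{itemize}
\item[(F1)] The convolution of log-concave functions is log-concave \citep{Pre}.
\item[(F2)] A probability density proportional to $\varphi$ times a log-concave function has variance at most $1$ \citep{BL}.
\item[(F3)] Let $\Xi$ be a symmetric $m\times m$ matrix whose entries on and above the diagonal are independent, centred and bounded by $1$ in absolute value. If $\sum_j\Eb\Xi_{ij}^2\le v$ for all $i$, then $\Pb(\|\Xi\|>C\sqrt v+t)\le me^{-t^2/C}$ for all $t\ge0$, where $C$ is absolute \citep[Corollary~3.12 and Remark~3.13]{BvH}.
\end{itemize}

\subsection{The expected number of losses}

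\begin{lemma}\label{lem:Lambda}
(a) There is a non-increasing log-concave function $\widetilde\Lambda$ with $\widetilde\Lambda/8\le\Lambda\le\widetilde\Lambda$.
\\(b) $\Lambda(x-y)\le4^{1+y/s}\Lambda(x)$ for $x\le sL$ and $y\ge0$.
\\(c) For $\ell<L$, we have $\Lambda(s\ell)\ge pn_\ell/2$, $\ \Lambda(s\ell)-\Lambda(s\ell+1)\ge\Lambda(s\ell)/8$, and $\min\{1,\Lambda(s\ell)\}\le\Psi_\ell\le2$.
\\(d) If $s\ge s_0$, then $\Lambda(sL)\le CpNN_0$ and $\Psi_\ell\le C4^{L-\ell}pNN_0$, where $C$ depends only on $s_0$.
\end{lemma}

\begin{proof}
(a) For integers $0\le t\le L$, there are $N(N2^{-t}-1)/2$ pairs of level at least $t$. So for real $u$, the number of pairs with $\ell_e>u$ lies between $N^2f(u)/8$ and $N^2f(u)$, where $f(u)=\min\{1,2^{-u}\}\Ib_{(u<L)}$ is log-concave. Take $\widetilde\Lambda(x)=pN^2\,\Eb f((x-Z)/s)$ and apply (F1).

(b) We have $n_t\le2n_{t+1}$ for $t<L$, and $\Phi(sL-x)\ge\frac12$. Hence $\Lambda(x-s)\le2\Lambda(x)+pn_L\le4\Lambda(x)$. Iterate this $\lceil y/s\rceil$ times.

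(c) The term $t=\ell$ of $\Lambda(s\ell)$ equals $pn_\ell/2$. Since $\sum_{t>\ell}n_t\le n_\ell$, the terms with $t\le\ell$ make up at least a third of $\Lambda(s\ell)$. For these terms use $\Phi(-x-1)\le e^{-1/2}\Phi(-x)$, valid for $x\ge0$, and note that $(1-e^{-1/2})/3>\frac18$. The last claim follows from $\Eb[(1+Z^2)\Ib_{(Z<0)}]=1$.

(d) We have $\Lambda(sL)\le pNN_0\sum_{d\ge0}2^de^{-s^2d^2/2}$. By (b), $\Lambda(s\ell+Z)\le4^{1+L-\ell+|Z|/s}\Lambda(sL)$, and we take expectations.
\end{proof}

In particular, part (c) gives
\begin{equation}\label{eq:psilow}
\Psi\ge\min\{1,\ pNN_0/4\}.
\end{equation}

\subsection{Analysis of loss graph bisection (LGB)}

In this subsection $\lambda=\ln(N/\eta)$, and constants depend only on $\gamma$. We start with a deterministic lemma. Its first part is the usual dual certificate argument.

\begin{lemma}\label{lem:sdp}
Let $\chi\in\{\pm1\}^m$ satisfy $\one^\top\chi=0$, and let $\kappa>0$. Let $Q$ be symmetric, with $Q_{ij}=a$ if $\chi_i\ne\chi_j$, and $Q_{ij}\le a-\kappa$ if $\chi_i=\chi_j$ and $i\ne j$. Put $\Xi=A-Q$.
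\\(a) If $\|\Xi\|+\|\Xi\chi\|_\infty<m\kappa/2$, the routine of Section~\ref{sec:sdp} returns the bisection $\chi$.
\\(b) In all cases, up to exchanging the two sides, it misplaces at most $32\|\Xi\|/\kappa$ vertices.
\end{lemma}

\begin{proof}
Let $X$ solve \eqref{eq:sdp}, let $\Pi=I-\chi\chi^\top/m$, and let $t=\operatorname{tr}(\Pi X)=m-\chi^\top X\chi/m\ge0$. The sums $\sum_{\chi_i\ne\chi_j}(1+X_{ij})$ and $\sum_{\chi_i=\chi_j}(1-X_{ij})$ have non-negative terms. They are equal because $X\one=0$, and they add up to $mt$. Therefore $\langle Q,X-\chi\chi^\top\rangle\ge\kappa mt/2$, and optimality gives
\begin{equation}\label{eq:basic}
\kappa mt/2\le|\langle\Xi,X-\chi\chi^\top\rangle|.
\end{equation}

(a) Let $D$ be diagonal with $D_{ii}=\chi_i(\Xi\chi)_i$, so that $(\Xi-D)\chi=0$. As $X-\chi\chi^\top$ has zero diagonal, the right side of \eqref{eq:basic} equals $|\langle\Xi-D,\Pi X\Pi\rangle|\le(\|\Xi\|+\|\Xi\chi\|_\infty)t$. Hence $t=0$ and $X=\chi\chi^\top$.

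(b) The right side of \eqref{eq:basic} is at most $2m\|\Xi\|$, so $t\le4\|\Xi\|/\kappa$. Let $v$ be the leading eigenvector, scaled to have norm $\sqrt m$, and choose the sign of $\chi$ so that $v^\top\chi\ge0$. Since $\|X\|_F\le m$ and $v^\top Xv\ge\chi^\top X\chi$, both $\|X-\chi\chi^\top\|_F^2$ and $\|X-vv^\top\|_F^2$ are at most $2mt$. Thus $\|v-\chi\|_2^2\le\|vv^\top-\chi\chi^\top\|_F^2/m\le8t$. The output is a balanced sign vector nearest to $v$. Its squared distance from $\chi$ is then at most $32t$, so it has at most $8t$ errors.
\end{proof}

Let $\cF$ be generated by the roles of the pairs and the similarities of the references. Let $\nu(x)$ be the number of references with similarity above $x$. Fix a rate $r$, retain each reference with probability $pr$, and let $T$ be the largest retained similarity, with $\max\emptyset=-\infty$. Define
\begin{equation}\label{eq:q}
q^r_t=\Eb[\Phi(T-st)\mid\cF],\qquad\text{where}\qquad\Pb(T>x\mid\cF)=1-(1-pr)^{\nu(x)} .
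\end{equation}
Given $\cF$, the probes $e$ are edges of $A^r$ independently, with probabilities $q^r_{\ell_e}$. These probabilities are non-increasing in the level, and $q_t^{2r}\le2q_t^r$. The next lemma shows that one bit per probe already carries information of order $\bs^2\Psi_\ell$.

\begin{lemma}\label{lem:gap}
Suppose $N_0\ge C\lambda$. With probability at least $1-\eta/2$, the following hold for all $\ell<L$ and all rates $r$, where $q=q_\ell^r$ and $g=q^r_\ell-q^r_{\ell+1}$.
\\(a) If $q\le\frac14$, then $g\ge c\bs q$.
\\(b) If $r=1$, then $c\min\{1,\Lambda(s\ell)\}\le q\le C\Psi_\ell$.
\\(c) If $r=1$ and $q\le\frac14$, then $g^2/q\ge c\bs^2\Psi_\ell$.
\end{lemma}

\begin{proof}
\textbf{We first control the references.} The count $\nu(x)$ is a sum of independent indicators with mean $\gamma\Lambda(x)/p$. For $x\le s(L-1)$, this mean is at least $\gamma NN_0/4$. Apply the Chernoff bound, with a factor of $2$, at $x=-\infty$ and at the $O(\ln N)$ points where $\Lambda(x)/\Lambda(s(L-1))\in\{1,2,4,\dots\}$. Apply it also to the counts $\nu(s\ell)-\nu(s\ell+1)$. By monotonicity and Lemma~\ref{lem:Lambda}(c), with probability at least $1-\eta/2$,
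\begin{equation}\label{eq:nu}
\frac{\gamma\Lambda(x)}4\le p\nu(x)\le4\gamma\Lambda(x)\quad\text{for }x\le s(L-1),\qquad
\nu(s\ell)-\nu(s\ell+1)\ge\frac{\nu(s\ell)}{64}\quad\text{for }\ell<L.
\end{equation}
We now condition on $\cF$ and assume \eqref{eq:nu}.

\textbf{To prove (a)}, let $T'=T-s\ell$, so that $\Pb(T'>0)\le2q\le\frac12$. By \eqref{eq:nu} and the concavity of $k\mapsto1-(1-pr)^k$,
\[
\Pb(0<T'\le1)=\Pb(T'\le1)\Big(1-(1-pr)^{\nu(s\ell)-\nu(s\ell+1)}\Big)\ge\frac{\Pb(T'>0)}{128}.
\]
It follows that $q=\Eb\Phi(T')\le257\,\Eb[\Phi(T')\Ib_{(T'\le1)}]$. On $(-\infty,1]$ the derivative of $\ln\Phi$ is at least $\varphi(1)/\Phi(1)$, so $\Phi(x)-\Phi(x-s)\ge c\bs\,\Phi(x)$ there. Hence $g=\Eb[\Phi(T')-\Phi(T'-s)]\ge c\bs q$.

\textbf{To prove (b)}, let $G(y)=\Pb(T>s\ell-y)$ and $\widetilde G(y)=\min\{1,\widetilde\Lambda(s\ell-y)\}$. Both functions are non-decreasing, and $\widetilde G$ is log-concave. Since $1-(1-p)^k\asymp\min\{1,pk\}$, \eqref{eq:nu} gives $G\asymp\widetilde G$ on $[0,\infty)$. By monotonicity, this half-line carries at least half of each of the integrals $\int G\varphi$ and $\int\widetilde G\varphi$. Therefore
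\begin{equation}\label{eq:compare}
q=\int G\varphi\asymp\int\widetilde G\varphi,\qquad\qquad\Psi_\ell\asymp\int(1+y^2)\widetilde G(y)\varphi(y)\,dy .
\end{equation}
Together with $q\ge G(0)/2$, this proves (b).

\textbf{To prove (c)}, consider the probability density proportional to $\widetilde G\varphi$. Its mean $y_0$ is non-negative, and its variance is at most $1$ by (F2). So \eqref{eq:compare} gives $\Psi_\ell\asymp(1+y_0^2)q$, and it is enough to show that $g\ge c\bs(1+y_0)q$. For bounded $y_0$ this is (a). We may thus assume that $y_0$ exceeds a large constant.

By Chebyshev's inequality, the interval $[y_0-2,y_0+2]$ carries at least $\frac34$ of the mass. With Lemma~\ref{lem:Lambda}(b), this yields
\[
\tfrac12\widetilde G(0)\le\int\widetilde G\varphi\le6\,\widetilde G(y_0+2)\,\varphi(y_0-2)\le C\,4^{(y_0+2)/s}\,\widetilde G(0)\,\varphi(y_0-2).
\]
Taking logarithms shows that $y_0\le C/\bs$. Now let $a=\min\{s,1/y_0\}$. Then
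\[
g\ge\Eb[G(Z)-G(Z-a)]=\int G(y)\big(\varphi(y)-\varphi(y+a)\big)dy\ge\int G(y)\varphi(y)(1-e^{-ay})\,dy .
\]
The interval $[y_0-2,y_0+2]$ contributes at least $cay_0q$. The integrand is negative only for $y<0$, where $G(y)\le2q$, and this range contributes at least $-Caq$. As $y_0$ is large, $g\ge cq\min\{sy_0,1\}$. Since $y_0\le C/\bs$, we obtain $g\ge c\bs y_0q$.
\end{proof}

For a node $V$ of $\cH$ at level $\ell<L$, let $\chi_V$ be the sign vector of its two children. Let $Q_V^r$ be the matrix indexed by $V$ with zero diagonal and off-diagonal entries $\gamma q^r_{\ell_e}$.

\begin{lemma}\label{lem:conc}
With probability at least $1-\eta/2$, for all such $V$ and all rates $r$, the matrix $\Xi=A^r_V-Q^r_V$ satisfies
\[
\|\Xi\|\le C(\sqrt{mq}+\sqrt\lambda),\qquad\|\Xi\chi_V\|_\infty\le C(\sqrt{mq\lambda}+\lambda),\qquad\text{where }m=|V|,\ q=q_\ell^r.
\]
\end{lemma}

\begin{proof}
Let $B_e$ indicate that $e$ is a probe, and set $q^r_{L+1}=0$. Then
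\[
\Xi_e=\big(A^r_e-B_eq^r_{\ell_e}\big)+\sum_{t=\ell}^L(q^r_t-q^r_{t+1})\,(B_e-\gamma)\Ib_{(\ell_e\le t)} .
\]
Given $\cF$, the first part has independent centred entries of variance at most $q$. It satisfies both bounds by (F3) and Bernstein's inequality. Without conditioning, each matrix with entries $(B_e-\gamma)\Ib_{(\ell_e\le t)}$ has independent centred entries, and so satisfies both bounds with $1$ in place of $q$. The coefficients of these matrices are non-negative and sum to $q\le\sqrt q$. A union bound over the polynomially many nodes, rates, levels and rows completes the proof.
\end{proof}

\begin{lemma}\label{lem:split}
Suppose that $N_0\ge C\lambda$ and that the events of Lemmas~\ref{lem:gap} and~\ref{lem:conc} hold. Then LGB correctly splits every node $V$ of $\cH$ at a level $\ell<L$ with $|V|\bs^2\Psi_\ell\ge C\lambda$.
\end{lemma}

\begin{proof}
Let $m=|V|$. The ratio $\one^\top Q^r_V\one/(\gamma m^2)$ lies in $[q^r_\ell/2,q^r_\ell]$. The same ratio for $A^r_V$ differs from it by at most $\|\Xi\|/(\gamma m)\le\frac1{32}$. The smallest rate has $q_\ell^r\le\frac1{32}$, so it passes the test in Step~3. The selected rate $r$ therefore has $q=q^r_\ell\le\frac3{16}$.

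If $r=1$, Lemma~\ref{lem:gap}(c) gives $g^2/q\ge c\bs^2\Psi_\ell$. If $r<1$, the rate $2r$ failed the test, so $q\ge q_\ell^{2r}/2\ge\frac1{64}$. The same inequality then follows from Lemma~\ref{lem:gap}(a) and $\Psi_\ell\le2$.

Thus $mg^2/q\ge C'\lambda$, where $C'$ can be made as large as we wish. Since $g\le q$, we get $mg\ge\max\{\sqrt{C'mq\lambda},\,C'\lambda\}$. By Lemma~\ref{lem:conc}, we can apply Lemma~\ref{lem:sdp}(a) with $\kappa=\gamma g$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:upper}]
Since $\Psi\le2$, condition \eqref{eq:cond} implies $N_0\ge C\lambda/2$. Every node at a level $\ell<L$ has $|V|\ge N_0$ and $\Psi_\ell\ge\Psi$. Lemma~\ref{lem:split} and induction from the root prove the first claim. The second follows from \eqref{eq:psilow}.
\end{proof}

\subsection{Analysis of the lower bound}

A \emph{swap} exchanges two objects from sibling pure clusters. It changes the levels of fewer than $4N_0$ pairs, each between $L-1$ and $L$. Applying Fano's inequality to swaps is standard for planted partitions \citep{CX}. The work here lies in bounding the divergence between dependent comparisons.

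\begin{proof}[Proof of Theorem~\ref{th:lower}]
\textbf{We first treat case (i).} Fix a hierarchy and a swap, and let $\cS$ be the set of pairs whose level changes. Condition on which comparisons are made and on $(w_f)_{f\notin\cS}$. These have the same law under both hierarchies. For $e\in\cS$, let $T_e=\infty$ if $e$ has an opponent in $\cS$, and otherwise let $T_e$ be the largest similarity of its opponents. The censored variables $\min\{w_e,T_e\}$, $e\in\cS$, are conditionally independent, and almost surely they determine all remaining outcomes.

Put $\tau=T_e-s(L-1)$. We claim that the symmetrised Kullback--Leibler divergence between the two laws of $\min\{w_e,T_e\}$ is at most
\begin{equation}\label{eq:KL}
4s^2\int_{-\infty}^\tau(1+z^2)\varphi(z)\,dz .
\end{equation}
For $\tau\ge0$ this holds because the divergence without censoring is $s^2$. For $\tau<0$, the continuous part contributes $\int_{-\infty}^\tau v(1-e^{-v})\varphi(z)\,dz$, where $v=s|z|+s^2/2$. Considering $s\le1$ and $s>1$ separately, we have
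\[
v(1-e^{-v})\le\min\{v^2,v\}\le2s^2(1+z^2).
\]
With $a=\Phi(\tau)$ and $b=\Phi(\tau-s)$, the atom contributes $(a-b)\ln\frac{1-b}{1-a}$. This is at most $(a-b)\ln\frac ab$, since $b\le a\le\frac12$. By the log-sum inequality, the latter is at most the contribution of the continuous part. This proves \eqref{eq:KL}.

A union bound gives $\Pb(T_e>x)\le\min\{1,\Lambda(x)\}+\min\{1,4pN_0\}$. For $N\ge16$, the last term is at most $\Psi$ by \eqref{eq:psilow}. So \eqref{eq:KL} has mean at most $12s^2\Psi$. By data processing, the divergence between the two laws of the observations is at most $48N_0s^2\Psi$.

The swaps of a fixed hierarchy produce at least $N/2$ distinct hierarchies. If the truth is uniform among them, Fano's inequality bounds the success probability by
\[
\frac{48N_0s^2\Psi+\ln2}{\ln(N/2)}\le\frac12 .
\]
Averaging over the fixed hierarchy makes the truth uniform, which proves (i).

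\textbf{We now treat case (ii).} Given $\cH$, fix $k=\lfloor N^{1/3}\rfloor$ swaps on disjoint objects. Let $\cS_1,\dots,\cS_k$ be their sets of changed pairs, with union $\cS$. Any two of these sets share at most $4$ pairs. Since $\Psi\le c<1$, \eqref{eq:psilow} gives $pNN_0^2\le4c\ln N$. The probability that two pairs of $\cS$ are compared is thus at most $p(4kN_0)^2=o(1)$.

Call $e\in\cS$ \emph{silent} if $s(L-1)+Z_e>w_f$ for all its opponents $f\notin\cS$. Given $(w_f)_{f\notin\cS}$, the pairs of $\cS$ are silent independently, with a common probability $1-q$. We have $\Eb q\le\Psi$, so $q\le10\Psi$ with probability at least $0.9$. Condition on such values of $(w_f)_{f\notin\cS}$, and let $J$ count the sets $\cS_a$ that are entirely silent. For small $c$,
\[
\Eb J\ge k(1-q)^{4N_0}\ge kN^{-80c}\to\infty,\qquad\operatorname{Var}J\le\Eb J+\big((1-10c)^{-4}-1\big)(\Eb J)^2 .
\]
By Chebyshev's inequality, $J\ge3$ with conditional probability at least $0.9$, provided that $c$ is small and $N$ is large.

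Reveal all the $Z_e$ to the estimator. The posterior is then uniform on the hierarchies that reproduce the observations. If no two pairs of $\cS$ are compared, an entirely silent swap changes no observation. So with probability at least $\frac34$ there are at least four such hierarchies, and the success probability is at most $\frac14+\frac14$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
If $s\ge s_0$, then $\Psi\asymp\min\{1,pNN_0\}$ by \eqref{eq:psilow} and Lemma~\ref{lem:Lambda}(c,d). If $sL\le1$, then $\Lambda(s(L-1))\ge pn\Phi(-1)$ and $\Lambda\le pn$, so $\Psi\asymp\min\{1,pN^2\}$. Substitute these in Theorems~\ref{th:upper} and~\ref{th:lower}, and use $M\asymp pN^4$.
\end{proof}

\subsection{Analysis of loss graph bisection with refinement (LGB--R)}

In the rest of the appendix, $p=(1\pm\epsilon)p^*$ and
\[
\rho=pNN_0\asymp\frac{\ln N}{N_0}\longrightarrow0 .
\]
Implicit constants may depend on $s,\epsilon,\gamma$ and $R$. All estimates are uniform in $L$ and over the nodes and objects concerned. There are $O(NN_0)$ pairs of level at least $\ell_0$.

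\begin{proof}[Proof of Theorem~\ref{th:sharp}(i)]
Choose $\gamma$ small, and then $R$ large, so that
\begin{equation}\label{eq:choice}
(1-9\gamma)(1+\epsilon)H_R/H_\infty>1+\epsilon/2 .
\end{equation}
We work on the events of Lemmas~\ref{lem:gap} and~\ref{lem:conc} with $\eta=1/N$.

\textbf{The blocks are recovered exactly.} A node at level $\ell<\ell_0$ has size $m\ge2^RN_0$, and $n_\ell=Nm/4$. Lemma~\ref{lem:Lambda}(c) gives
\[
m\Psi_\ell\ge\min\{N_0,\ 4^RpNN_0^2/8\}\ge\min\{N_0,\ 4^R\ln N/(16H_\infty)\}.
\]
The constant in Lemma~\ref{lem:split} does not depend on $R$. After increasing $R$, all these nodes are split correctly.

\textbf{The leaves are almost correct.} For $\ell_0\le\ell<L$, Lemmas~\ref{lem:Lambda}(c,d) and~\ref{lem:gap}(a,b) give $q^1_\ell\asymp\rho$ and $q^1_\ell-q^1_{\ell+1}\ge c\rho$. For each block $B$, Lemma~\ref{lem:conc} gives $\|A^1_B-Q^1_B\|=O(\sqrt{\ln N})=o(N_0\rho)$. In particular $\|A_B^1\|=O(N_0\rho)$, so LGB selects $r=1$ on every subset of $B$ of size at least $N_0$.

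Suppose that an estimated node $\widehat V\subseteq B$ differs in $o(N_0)$ objects from a true node $V\subseteq B$ of the same size. Identify the two sets by a bijection that fixes their intersection. The restriction of $Q_B^1$ to $\widehat V$ then differs from $Q_V^1$ in $o(N_0^2)$ entries, each by $O(\rho)$. Hence $\|A^1_{\widehat V}-Q^1_V\|=o(N_0\rho)$. By Lemma~\ref{lem:sdp}(b), the children of $\widehat V$ differ from those of $V$ in $o(N_0)$ objects. After at most $R$ such steps, the two trees can be matched so that $|\widehat\cG_a\setminus\cG_a|=o(N_0)$ for all $a$.

By the Chernoff bound, with probability $1-o(1)$ every object forms held-out pairs with at least $(1-3\gamma)N_0$ members of each pure cluster. We condition on the roles and on the data of the first round, and assume all these properties. The similarities of the held-out pairs, and the comparisons among them, keep their original law.

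\textbf{An error produces a cycle.} Suppose that an optimal assignment differs from the true one. For each misplaced object, draw an arc from its true leaf to its assigned leaf. In-degrees equal out-degrees, so the arcs decompose into simple cycles, and one of these has non-negative gain. That is, there are distinct leaves $a_1,\dots,a_k$ in one block, with $2\le k\le2^R$, and objects $i_u\in\cG_{a_u}$, such that
\begin{equation}\label{eq:gain}
\sum_{u=1}^k\big(S(i_u,a_{u+1})-S(i_u,a_u)\big)\ge0,\qquad a_{k+1}=a_1 .
\end{equation}
The number of possible cycles of length $k$ is $O(NN_0^{k-1})=O((NN_0)^{k/2})$.

\textbf{Two events remove the dependence.} Let $\mathcal E_1$ be the event that, for every set of at most $2^R$ objects, at most $2^R$ comparisons take place among the eligible pairs meeting that set. There are $O(N_0)$ such pairs, and $pN_0^2=O(\ln N/N)$. So
\[
\Pb(\mathcal E_1^c)=O\big(N^{2^R}(\ln N/N)^{2^R+1}\big)=o(1).
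\]

For an eligible $f$, let $y_f(x)$ be the weight that Step~2 gives to a pair of similarity $x$ whose only eligible opponent is $f$. It is bounded and non-decreasing in $x$. With expectations over $Z$ only, put
\[
\psi_f^+=1-\Eb\,e^{y_f(s(L-1)+Z)/2},\qquad\psi_f^-=1-\Eb\,e^{-y_f(sL+Z)/2}.
\]
These are bounded functions of $w_f$. If $\widehat\ell_f=\ell_f=L-d$, both have mean $h_d$. All but $o(NN_0)$ eligible pairs have $\widehat\ell_f=\ell_f$. For $d\le L-\ell_0$, there are at least $(1-3\gamma)\max\{1,2^{d-1}\}NN_0/2$ eligible pairs of level $L-d$. By Chebyshev's inequality, the event
\[
\mathcal E_2:\qquad\sum_{f\text{ eligible}}\psi_f^\pm\ge(1-4\gamma)\frac{NN_0}2H_{L-\ell_0}\quad\text{for both signs}
\]
has probability $1-o(1)$.

\textbf{We now bound the probability of one cycle.} Let $\cS$ be the set of eligible pairs meeting $\{i_1,\dots,i_k\}$. For $e\in\cS$, define $Y'_e$ like $Y_e$, but ignoring opponents in $\cS$. Consider the eligible pairs $\{i_u,j\}$ with $j\notin\{i_1,\dots,i_k\}$. Let $\cS_+$ contain those with $j\in\widehat\cG_{a_{u+1}}$, and $\cS_-$ those with $j\in\widehat\cG_{a_u}$. On $\mathcal E_1$, the gain in \eqref{eq:gain} differs by $O(1)$ from
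\[
W=\sum_{e\in\cS_+}Y_e'-\sum_{e\in\cS_-}Y'_e .
\]

Condition on the similarities of the $n'=O(NN_0)$ eligible pairs outside $\cS$. The $Y'_e$ are then independent. If $e\in\cS_+$ and $j\in\cG_{a_{u+1}}$, then $\ell_e\le L-1$. If $e\in\cS_-$ and $j\in\cG_{a_u}$, then $\ell_e=L$. There are at least $2k(1-4\gamma)N_0$ pairs of these two kinds. For each of them, with the corresponding sign, the monotonicity of $y_f$ gives
\[
\Eb\,e^{\pm Y'_e/2}\le1-p(1-p)^{n'-1}\sum_{f\text{ eligible},\,f\notin\cS}\psi_f^\pm .
\]
Since $|\cS|=O(N_0)$ and $pn'=o(1)$, the event $\mathcal E_2$ implies that for both signs the right side is at most $\exp(-(1-5\gamma)\rho H_{L-\ell_0}/2)$. This implied event depends only on the conditioned similarities, so we may restrict to it. Each of the other $o(N_0)$ pairs has $\Eb e^{\pm Y'_e/2}\le1+O(\rho)$, and together they contribute a factor $N^{o(1)}$.

Markov's inequality for $e^{W/2}$ now bounds the probability that \eqref{eq:gain}, $\mathcal E_1$ and $\mathcal E_2$ all hold by
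\[
N^{o(1)}\exp\big(-k(1-9\gamma)\,pNN_0^2H_{L-\ell_0}\big)\le(NN_0)^{-(1+\epsilon/2)k/2}.
\]
Here we used \eqref{eq:choice} and $H_{L-\ell_0}/H_L\ge H_R/H_\infty$. The sum over all cycles tends to $0$. So with probability $1-o(1)$, every leaf $a$ receives exactly $\cG_a$, and the whole hierarchy is correct.
\end{proof}

\subsection{Analysis below the sharp threshold}

For two laws on a finite set, define their \emph{overlap} as $\sum_x\min\{P(x),P'(x)\}$. Applying the same randomised map to both laws cannot decrease it. The overlap of product laws is at least the product of the overlaps. The plan is to reveal enough side information to make the evidence about different objects independent, while losing almost nothing in the exponent of the overlap.

\begin{proof}[Proof of Theorem~\ref{th:sharp}(ii)]
An estimator can discard comparisons, so we may assume that $p=(1-\epsilon)p^*$. Fix a large integer $R$. Call a pair \emph{high} if its level is at least $\ell_0=\max\{L-R,0\}$, and \emph{low} otherwise. Call the nodes at level $L-1$ \emph{parents}, and call the two pure clusters in a parent its \emph{sides}.

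\textbf{We first describe the side information.} Form a set $U$ by choosing $u=\lceil N_0/\ln^2N\rceil<N_0$ objects uniformly from each pure cluster. Reveal $U$, the hierarchy down to the parents, and the pure clusters of all objects outside $U$. The sides $z=(z_i)_{i\in U}$ remain unknown. They are uniform subject to each side receiving $u$ objects, and different values of $z$ give different hierarchies.

For $i\in U$, consider the pairs $\{i,j\}$ inside its parent. Let $\cA_i$ contain those with $j\notin U$, and $\cU_i$ those with $j\in U$. Call all these pairs \emph{open}. There are at most $2uN$ open pairs, and all other pairs have known levels.

Generate the comparisons between high pairs in two steps. First draw a graph $\Gamma$ on the high pairs with edge probability $Rp$. Then turn each edge into a comparison with probability $1/R$. The mean degree of $\Gamma$ is $O(\rho)$. Reveal $\Gamma$, the opponents of all low pairs, and $Z_e$ for all low pairs and all pairs in the sets $\cU_i$. This information is independent of $z$.

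For a high pair $e$, let $T_e$ be the largest similarity of its low opponents, and put $\pi_e=\Phi(T_e-s(L-1))$. A union bound gives
\[
\Eb\pi_e\le\beta_R\,\rho,\qquad\text{where }\ \beta_R=\sum_{d>R}2^{d-2}(1-\theta_{d-1})\to0\ \text{ as }R\to\infty.
\]
Let $y=\frac s2\log_4(1/\rho)$, which tends to infinity. By Lemma~\ref{lem:Lambda}(b,d), $\Pb(T_e>sL-y)=O(\sqrt\rho)$. Call $e$ \emph{regular} if its component in $\Gamma$ is a single edge $\{e,f\}$ with $T_e,T_f\le sL-y$. Call it \emph{irregular} if it is neither regular nor isolated. Since the $T_e$ are independent of $\Gamma$, a pair is irregular with probability $O(\rho^{3/2})$.

\textbf{Most objects have simple surroundings.} Call $i\in U$ \emph{good} if the following hold.
\begin{itemize}
\item[(G1)] Every $e\in\cU_i$ is isolated in $\Gamma$ and has $s(L-1)+Z_e>T_e$.
\item[(G2)] No pair in $\cA_i$ lies in the same component as another open pair.
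\item[(G3)] At most $\rho^{1/4}\ln N$ pairs in $\cA_i$ are irregular.
\item[(G4)] For each side and each $0\le d\le L-\ell_0$, at most $k_d=\lfloor(R+1)pN_0n_{L-d}\rfloor$ edges of $\Gamma$ join a pair $\{i,j\}\in\cA_i$ with $j$ on that side to a non-open pair of level $L-d$.
\item[(G5)] $\sum_{e\in\cA_i}\pi_e\le\sqrt{\beta_R}\,\ln N$.
\end{itemize}
These conditions depend only on the revealed information. Condition (G1) fails with probability $O(u\rho)=o(1)$. Summing over paths shows that two given vertices of $\Gamma$ are connected with probability $O(p)$, so (G2) fails with probability $O(N_0\cdot uN\cdot p)=O(u\rho)$. By Markov's inequality, (G3) fails with probability $O(\rho^{1/4})$. The counts in (G4) are binomial with mean at most $RpN_0n_{L-d}\asymp\ln N$, so (G4) fails with probability $o(1)$. Finally, $N_0\rho\le\ln N/H_1$, so (G5) fails with probability at most $2\sqrt{\beta_R}/H_1$. Hence at least $\frac78$ of $U$ is good, except with probability at most
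\begin{equation}\label{eq:except}
16\sqrt{\beta_R}/H_1+o(1).
\end{equation}

Reveal $z_i$ for every object that is not good. Group the remaining observations by the component of $\Gamma$ that they involve. Given $z$ and the side information, these groups are independent. If $i$ is good, then by (G1) the pairs in $\cU_i$ win all their comparisons, whatever $z$ is. By (G2), the law of a group whose component meets $\cA_i$ depends only on $z_i$. The data therefore consist of independent parts $D_i$, one for each good $i$, with laws $P_i^{z_i}$, and an independent remainder whose law is known.

\textbf{We next bound the overlap of the two laws of $D_i$.} There are three kinds of components.

A component with a single open pair $e$ gives a randomised function of $w_e$. Its overlap is therefore at least that of the two Gaussians, which is $2\Phi(-s/2)$. By (G3), the irregular pairs together have overlap at least $N^{-o(1)}$.

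An isolated $e\in\cA_i$ wins all its comparisons with probability at least $1-\pi_e$ under both laws. Its overlap is at least $\max\{1-\pi_e,2\Phi(-s/2)\}\ge e^{-C_s\pi_e}$, where $C_s$ depends only on $s$. By (G5), the isolated pairs together have overlap at least $N^{-C_s\sqrt{\beta_R}}$.

Now let $e\in\cA_i$ be regular, with a neighbour $f$ of level $L-d$. Consider an ideal trial with outcomes ``not compared'', ``win'' and ``loss'', of probabilities $1-\frac1R$, $\frac\theta R$ and $\frac{1-\theta}R$. Here $\theta=\theta_d$ if $\ell_e=L$, and $\theta=\theta_{d-1}$ otherwise. Both $e$ and $f$ beat all their low opponents, except with probability at most $2\Phi(sR-y)=o(1)$. So each of the three outcomes occurs together with these wins with at least $1-o(1)$ times its ideal probability. By (G4) there are $O(\ln N)$ regular pairs. Their joint overlap is thus at least $N^{-o(1)}$ times that of the ideal trials.

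Adding trials cannot increase the overlap, so we may assume that each side has exactly $k_d$ trials of type $d$. Changing $z_i$ exchanges the laws of these two groups of trials. Let $\alpha$ and $\alpha'$ be the multinomial laws of their count vectors, which take at most $(k_d+1)^2$ values. An outcome in which the two count vectors agree is equally likely under both values of $z_i$. By the Cauchy--Schwarz inequality and the multinomial theorem, the overlap for type $d$ is at least
\[
\sum_x\alpha(x)\alpha'(x)\ge\frac{\big(\sum_x\sqrt{\alpha(x)\alpha'(x)}\big)^2}{(k_d+1)^2}=\frac{(1-h_d/R)^{2k_d}}{(k_d+1)^2}.
\]
We have $-\ln(1-h_d/R)\le h_d/(R-1)$ and $\sum_dn_{L-d}h_d\le NN_0H_L/2$. Multiplying the bounds shows that the two laws of $D_i$ have overlap at least
\[
N^{-C_s\sqrt{\beta_R}-o(1)}\exp\Big(-\frac{R+1}{R-1}\,pNN_0^2H_L\Big)\ \ge\ \omega:=(NN_0)^{-(1-\epsilon/2)/2},
\]
for every sufficiently large fixed $R$ and all large $N$.

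\textbf{Finally, we find many indistinguishable swaps.} The overlap bound lets us write $P_i^{z_i}=\omega P_i^\circ+(1-\omega)\widetilde P_i^{z_i}$, where the law $P_i^\circ$ does not depend on $z_i$. Equivalently, each good object is \emph{erased} with probability $\omega$, independently of the others and of $z$, and $D_i$ is then drawn from $P_i^\circ$. Reveal the erased set and the sides of all other objects. The posterior is uniform on the assignments of the erased objects that respect the cluster sizes. If there are $K$ disjoint swaps between erased objects, the conditional success probability is at most $2^{-K}$.

Suppose that at least $\frac78$ of $U$ is good. Then at least half of the $2^{L-1}$ parents have at least $u/2$ good objects on each side. Moreover,
\[
2^{L-1}(u\omega)^2\ge\frac{(NN_0)^{\epsilon/2}}{2\ln^4N}\longrightarrow\infty .
\]
By passing to subsequences, we may assume that $u\omega$ either tends to infinity or is bounded. In the first case, a single such parent gives $K\to\infty$ in probability. In the second case, each such parent independently has an erased object on both sides with probability at least $c(u\omega)^2$, and again $K\to\infty$ in probability.

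By \eqref{eq:except}, the upper limit of the success probability is at most $16\sqrt{\beta_R}/H_1$. Letting $R\to\infty$ completes the proof.
\end{proof}

\end{document}
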